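# Contractivity of the Dual Bellman Operator: A Short Proof from One Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the contraction theorem of Pavoni, Sleet and Messner for recursive dual problems. As in their theorem, there are finitely many shocks, states and constraint functions are bounded, and the dual Bellman operator raises some positively homogeneous function by at least $\varepsilon>0$ on the unit sphere. We observe that the operator sends all homogeneous functions above this one into a single band. On the sphere, the band is no wider than the diameter $\Delta$ of the primal state space. This gives the contraction modulus $\Delta/(\Delta+\varepsilon)$ and identifies the dual value function as the only fixed point among these functions. The proof needs no fixed point theorem, completeness, compactness or continuity.

*JEL codes:* C61, C73, D82, D86.

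*Keywords:* Recursive Contracts, Duality, Value Iteration, Thompson Metric.

## 1 Introduction

Dynamic incentive problems are often solved by carrying Lagrange multipliers, rather than promised utilities, from one period to the next. Pavoni, Sleet and Messner (2018), henceforth PSM, justify this practice for problems with finitely many shocks and bounded states and constraint functions. Their main result, Theorem 2, assumes that three suitable bounding functions exist. It states that the dual value function $D^*$ is the only sub-linear fixed point of a dual Bellman operator $\mathscr B$ between the upper two of them, and that value iteration converges to it geometrically in a Thompson metric.[^1]

Their proof has several stages. It derives a Bellman equation by interchanging infima and suprema. It shows that $\mathscr B$ preserves an order interval of sub-linear functions and that this interval is complete. It extracts a modulus from the bounding functions by compactness, and it ends with Banach's theorem.

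We shorten the argument with one observation. The current costate $y$ enters the dual objective only through a product $y\cdot x$, where $x$ ranges over a set of diameter at most $\Delta$. Homogeneity forces an updated value function, if finite, to vanish at $y=0$. Hence any two updated functions differ by at most $\Delta\|y\|$, however large the multipliers that produced them. Suppose that $\mathscr B$ raises a homogeneous function $L$ by $\varepsilon\|y\|$, as PSM assume of their lowest bound. Then the choice of a continuation value above $L$ can affect at most the fraction
$$\rho=\frac{\Delta}{\Delta+\varepsilon}$$
of the updated value's excess over $L$. Relative errors therefore shrink by the factor $\rho$.

No invariant interval is needed, since the operator confines its own range. No fixed point has to be constructed, since $D^*$ is one. The Bellman equation itself follows from the product structure of plans, with no interchange of an infimum and a supremum. The resulting theorem contains that of PSM and has weaker hypotheses.

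Section 2 illustrates the idea. Sections 3 and 4 set out the problem and its recursive dual, and Section 5 proves the theorem. Section 6 gives two by-products and Section 7 concludes. The entire proof of the theorem consists of the paragraphs below its statement and Appendices A and B.

**Literature** The use of multipliers as states is due to Marcet and Marimon (2019). Messner et al. (2012) give earlier contraction results for dual operators. Bloise and Siconolfi (2022) and Shen et al. (2025) relate such recursions to problems with lotteries. PSM draw on Rincón-Zapatero and Rodríguez-Palmero (2003) and Marinacci and Montrucchio (2010), and their metric is a version of that of Thompson (1963).

The shortest alternative route known to us uses the theorem of Du (1990) on increasing concave operators; see Sargent and Stachurski (2024, Theorem 7.1.3) for a finite-dimensional statement. That route still requires an invariant order interval and the construction of a fixed point as a limit. The Bellman equation and the estimate in Thompson's metric must then be supplied separately.

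We retain one step from this tradition, the comparison of a function with a convex combination of another function and a strict lower bound. It appears in Du's work and, together with the passage to logarithms, in PSM's Proposition 5. Related estimates are in Lincoln and Rantzer (2006) and Piotrowski and Cavalcante (2021). Formula (3) below is used by PSM to study policies, and the upper bound in our Lemma 1 appears in their examples. Our contribution is the two-sided bound of that lemma and its use in place of the rest of the apparatus. No result from these papers is assumed.

## 2 The Band: An Example

Consider a deterministic problem with one forward-looking state and the law of motion $v_t=a_t\sqrt{v_{t+1}}$, where $a_t,v_t\in[0,1]$. Let $\delta\in(0,1)$ and write $y^+=\max(y,0)$. The operator defined in Section 4 becomes
$$\mathscr BD(y)=\inf_{y'\in\mathbb R}\Big\{\sup_{v'\in[0,1]}\big[y^+\sqrt{v'}-\delta y'v'\big]+\delta D(y')\Big\}.$$
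If $D(y)=by$ or $D(y)=by^+$ with $b\in[0,1]$, then $\mathscr BD(y)=\sqrt b\,y^+$. The choice $v'=b$ gives the lower bound. For $b>0$, the choice $\delta y'=y^+/(2\sqrt b)$ gives the upper bound, and the case $b=0$ follows by monotonicity.

There are thus at least two sub-linear fixed points, $0$ and $y^+$. The dual value function is $y^+$: zero multipliers bound it above by $y^+$, and the feasible plans $a_t=v_t=1$ and $a_t=v_t=0$ bound it below by $y$ and $0$. Near the other fixed point the minimizing costate is unbounded, and $\mathscr B$ is not even Lipschitz in the sup norm on the unit sphere.

Nevertheless, all these images lie between $\min(y,0)$ and $y^+$, in a band of width $|y|$. Moreover, $L(y)=y/4$ satisfies $\mathscr BL=L+|y|/4$. So $\Delta=1$ and $\varepsilon=1/4$, and the results below give the modulus $4/5$ on the functions above $L$.

## 3 The Decision Problem

We use the environment of PSM, in compressed notation.

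**Shocks and Plans.** Shocks follow a Markov chain on a finite set $\mathcal S$ with $n_S$ elements and transition probabilities $\pi(s'|s)>0$. Expectation given $s_0=s$ is written $\mathbb E_s$. Actions lie in a nonempty set $\mathcal A$. Backward- and forward-looking states lie in nonempty bounded sets $\mathcal K\subset\mathbb R^{n_K}$ and $\mathcal V\subset\mathbb R^{n_V}$. Fix $\Delta>0$ no smaller than the Euclidean diameter of $\mathcal K\times\mathcal V$.

A current primal choice is $p=(a,k,v')\in\mathcal P=\mathcal A\times\mathcal K\times\mathcal V^{n_S}$. A primal plan $\mathbf p$ assigns a choice $p_t=(a_t,k_t,v_{t+1}(\cdot))\in\mathcal P$ to each finite history of shocks.

**Constraints.** There are bounded maps $W^k$, $W^v$ and $H$ from $\mathcal S\times\mathcal P$ to $\mathbb R^{n_K}$, $\mathcal V$ and $\mathbb R^{n_H}$, respectively.[^2] A subscript $t$ denotes evaluation at $(s_t,p_t)$. The decision maker maximizes a function of $(s_0,v_0)$, given $k_0$, subject to
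$$k_{t+1}=W^k_t,\qquad v_t=W^v_t,\qquad H_t\ge0.$$
These constraints are priced by multipliers below, so they do not restrict the set of primal plans.

## 4 Recursive Dual

**The Dual Value Function.** Costates are vectors $y=(y^k,y^v)\in\mathcal Y=\mathbb R^{n_K+n_V}$, and $\mathcal C$ is the unit sphere of $\mathcal Y$. A current dual choice is $q=(m,y')\in\mathcal Q=\mathbb R^{n_H}_+\times\mathcal Y^{n_S}$. Fix $\delta\in(0,1]$. A dual plan $\mathbf q$ assigns a choice $q_t=(m_t,y_{t+1}(\cdot))\in\mathcal Q$ to each finite history and is summable:
$$\mathbb E_s\sum_{t\ge0}\delta^t\big(\|m_t\|+\|y_{t+1}\|\big)<\infty .$$
Since $\mathcal S$ is finite and $\pi>0$, a plan is summable exactly when each of its $n_S$ continuations $\mathbf q|s'$ is. The continuation Lagrangian is
$$
\begin{aligned}
\mathscr L_s(y;\mathbf q,\mathbf p)={}&-y^k\cdot k_0+y^v\cdot W^v_0+m_0\cdot H_0\\
&+\mathbb E_s\sum_{t\ge1}\delta^t\big\{y^k_t\cdot(W^k_{t-1}-k_t)+y^v_t\cdot(W^v_t-v_t)+m_t\cdot H_t\big\},
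\end{aligned}
$$
and the dual value function is $D^*(s,y)=\inf_{\mathbf q}\sup_{\mathbf p}\mathscr L_s(y;\mathbf q,\mathbf p)$.

**The Operator.** Define
$$J(s,y;q,p)=y\cdot\big(-k,W^v(s,p)\big)+m\cdot H(s,p)+\delta\sum_{s'}\pi(s'|s)\,y'(s')\cdot\big(W^k(s,p),-v'(s')\big).\tag{1}$$
This is linear in $(y,q)$ with bounded coefficients, so $J^*(s,y;q)=\sup_{p\in\mathcal P}J(s,y;q,p)$ is finite. For $D:\mathcal S\times\mathcal Y\to[-\infty,\infty)$, set
$$\mathscr BD(s,y)=\inf_{q\in\mathcal Q}\Big\{J^*(s,y;q)+\delta\sum_{s'}\pi(s'|s)\,D(s',y'(s'))\Big\}.\tag{2}$$
Clearly $D_1\le D_2$ implies $\mathscr BD_1\le\mathscr BD_2$.

We call $D$ *homogeneous* if $D(s,ry)=rD(s,y)$ for all $r>0$, and *sub-linear* if it is also subadditive (equivalently, convex) in $y$. Real homogeneous functions vanish at $y=0$, so an inequality between them holds everywhere once it holds on $\mathcal S\times\mathcal C$.

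**Proposition 1** (Value functions). *With $y_0=y$,*
$$\sup_{\mathbf p}\mathscr L_s(y;\mathbf q,\mathbf p)=\mathbb E_s\sum_{t\ge0}\delta^tJ^*(s_t,y_t;q_t).\tag{3}$$
*The function $D^*$ is sub-linear and satisfies $D^*=\mathscr BD^*$.*

*Proof.* See Appendix A. □

## 5 Contraction

Let $\underline h(y)$ and $\overline h(y)$ be the infimum and supremum of $y\cdot x$ over $x\in(-\mathcal K)\times\mathcal V$. Then $\overline h(y)-\underline h(y)\le\Delta\|y\|$. The next lemma is the key observation.

**Lemma 1** (The band). *Let $D$ be real and homogeneous, with $\mathscr BD>-\infty$ on $\mathcal S\times\mathcal C$. Then $\mathscr BD$ is homogeneous and $\underline h(y)\le\mathscr BD(s,y)\le\overline h(y)$ for all $(s,y)$.*

*Proof.* See Appendix B. □

**Assumption 1.** *There are a homogeneous function $L:\mathcal S\times\mathcal Y\to\mathbb R$ and a number $\varepsilon>0$ such that $\mathscr BL\ge L+\varepsilon$ on $\mathcal S\times\mathcal C$.*

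Put $\rho=\Delta/(\Delta+\varepsilon)\in(0,1)$. Let $\mathscr H$ be the set of real homogeneous functions $D\ge L$, and let $\mathscr H_+$ consist of those with $D>L$ on $\mathcal S\times\mathcal C$.

**Proposition 2** (Relative errors). *Under Assumption 1, $\mathscr B$ maps $\mathscr H$ into $\mathscr H_+$. If $D_1,D_2\in\mathscr H$, $\theta\in[0,1]$ and $D_2-D_1\le\theta(D_2-L)$, then*
$$\mathscr BD_2-\mathscr BD_1\;\le\;\theta(\mathscr BD_2-\mathscr BL)\;\le\;\rho\theta(\mathscr BD_2-L).\tag{4}$$

*Proof.* See Appendix B. □

For real functions that exceed $L$ on $\mathcal S\times\mathcal C$, define
$$d(D_1,D_2)=\sup_{\mathcal S\times\mathcal C}\left|\ln\frac{D_1-L}{D_2-L}\right|\in[0,\infty].$$
This is the distance used by PSM, after cancellation of a common normalizing factor.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For $D_1,D_2\in\mathscr H_+$, the distance $d(\mathscr BD_1,\mathscr BD_2)$ is finite and at most $\rho\,d(D_1,D_2)$.*

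*(ii) Let $\underline D$ and $\overline D$ be real functions with $\underline D\ge L+\varepsilon$ on $\mathcal S\times\mathcal C$ and $\underline D\le D^*\le\overline D$. Let $\mathscr G$ be the set of sub-linear functions $D$ with $\underline D\le D\le\overline D$. Then $D^*$ is the unique fixed point of $\mathscr B$ in $\mathscr G$. For every $D_0\in\mathscr G$, $d(\mathscr B^nD_0,D^*)\to0$ and*
$$d(\mathscr B^nD_0,D^*)\le\rho^n d(D_0,D^*)\le\rho^n d(\overline D,\underline D).$$

*Proof.* (i) Let $\theta=1-e^{-d(D_1,D_2)}\in[0,1]$. Then $D_2-D_1\le\theta(D_2-L)$, so (4) gives $\mathscr BD_1-L\ge(1-\rho\theta)(\mathscr BD_2-L)$. The same holds with the indices exchanged. Hence
$$d(\mathscr BD_1,\mathscr BD_2)\le-\ln(1-\rho\theta)\le-\rho\ln(1-\theta)=\rho\,d(D_1,D_2),$$
because $\theta\mapsto-\ln(1-\theta)$ is convex and vanishes at zero. The second expression is finite since $\rho<1$.

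(ii) By Proposition 1, $D^*$ is a fixed point in $\mathscr G\subset\mathscr H_+$. Iterating (i) with $D_2=D^*$ gives the first inequality. The second holds because $D_0$ and $D^*$ both lie between $\underline D$ and $\overline D$. By (i), $d(\mathscr BD_0,D^*)$ is finite, so $d(\mathscr B^nD_0,D^*)\to0$. If $D_0$ is a fixed point, this forces $D_0=D^*$. □

*Remark* 1. Theorem 1(ii) contains PSM's Theorem 2, with $L$ their lowest bound $\underline{\underline D}$.[^3] They assume $\mathscr BL>L+\varepsilon$ on $\mathcal S\times\mathcal C$, together with our hypotheses on $\underline D$ and $\overline D$. They also impose regularity conditions on the bounds and require
$$\underline D\le\mathscr B\underline D,\qquad\mathscr B\overline D\le\overline D\qquad\text{on }\mathcal S\times\mathcal C.\tag{5}$$
We used neither the regularity conditions nor (5). We do not treat the variant in their online Appendix D, where the set of multipliers depends on the costate.

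*Remark* 2. The contraction on $\mathscr G$ in PSM's Proposition 5 is recovered as well. By (6) below, $\mathscr B$ preserves sub-linearity. So for homogeneous bounds satisfying (5), monotonicity gives $\mathscr B\mathscr G\subset\mathscr G$. Their modulus is $1-\varepsilon/M$, where $M=\sup_{\mathcal S\times\mathcal C}(\overline D-L)$, and it may be smaller than ours. It can replace $\rho$ on $\mathscr G$, because there $\mathscr BD_2-L\le M$ and $\mathscr BL-L\ge\varepsilon$ on the sphere, which gives the last inequality of (4) with that constant.

## 6 Relating Bounds and Values

The results of this section are not needed for Theorem 1. They give an error bound in terms of $\Delta$ and $\varepsilon$ alone. They also show that, for homogeneous bounds, PSM's hypothesis $\underline D\le D^*\le\overline D$ follows from their other hypotheses.

**Proposition 3.** *Let Assumption 1 hold.*

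*(i) $D^*$ is the unique fixed point of $\mathscr B$ in $\mathscr H$. For all $D_0\in\mathscr H$, $n\ge0$ and $(s,y)$,*
$$|\mathscr B^{n+1}D_0(s,y)-D^*(s,y)|\le\Delta\rho^n\|y\|.$$

*(ii) If $\underline D,\overline D\in\mathscr H$ satisfy (5), then $\underline D\le D^*\le\overline D$.*

*Proof.* See Appendix C. □

## 7 Conclusion

When primal states are bounded, the dual Bellman operator has a narrow range even though multipliers are unbounded. One homogeneous function that the operator raises uniformly on the sphere then gives uniqueness and geometric convergence among the homogeneous functions above it. In applications it is the only bounding function that has to be found.

## A Proofs for Section 4

We use one elementary fact twice. Let $U$ be a convex cone and let $f:\mathcal Y\times U\to\mathbb R$. Then
$$f\text{ homogeneous (sub-linear) in }(y,u)\ \Longrightarrow\ \inf_{u\in U}f(\cdot,u)\text{ homogeneous (sub-linear)}.\tag{6}$$
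To see this, take infima in $f(ry,ru)=rf(y,u)$ and in $f(y_1+y_2,u_1+u_2)\le f(y_1,u_1)+f(y_2,u_2)$.

*Proof of Proposition 1.* All series below converge absolutely, since primal terms are bounded and $\mathbf q$ is summable. Grouping the terms that contain $p_t$ gives
$$\mathscr L_s(y;\mathbf q,\mathbf p)=\mathbb E_s\sum_{t\ge0}\delta^tJ(s_t,y_t;q_t,p_t).$$
This is a sum over countably many histories, each with its own freely chosen element of $\mathcal P$. For any $\eta>0$, the $j$-th term can be brought within $\eta2^{-j}$ of its supremum, simultaneously for all $j$. This proves (3).

Denote the value in (3) by $\Phi_s(y,\mathbf q)$. It is a finite supremum of linear functions of $(y,\mathbf q)$ and hence sub-linear. By (6), so is $D^*(s,\cdot)=\inf_{\mathbf q}\Phi_s(\cdot,\mathbf q)$. Separating the first term of (3),
$$\Phi_s(y,\mathbf q)=J^*(s,y;q_0)+\delta\sum_{s'}\pi(s'|s)\,\Phi_{s'}\big(y_1(s'),\mathbf q|s'\big).$$
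The choice $q_0$ and the finitely many continuations $\mathbf q|s'$ range independently. Taking the infimum over the continuations and then over $q_0$ gives $D^*=\mathscr BD^*$. □

## B Proofs for Section 5

*Proof of Lemma 1.* Homogeneity follows from (6). In (1), $y$ appears only in a product with a point of $(-\mathcal K)\times\mathcal V$. Replacing $y$ by $0$ therefore lowers $J$ by an amount between $\underline h(y)$ and $\overline h(y)$, whatever $q$ and $p$ are. So
$$\mathscr BD(s,0)+\underline h(y)\le\mathscr BD(s,y)\le\mathscr BD(s,0)+\overline h(y).$$
The value $\mathscr BD(s,0)$ is below $+\infty$ by (2), and above $-\infty$ by the right inequality at any $y\in\mathcal C$. By homogeneity it is zero. □

*Proof of Proposition 2.* For $D\in\mathscr H$ we have $\mathscr BD\ge\mathscr BL\ge L+\varepsilon$ on $\mathcal S\times\mathcal C$. Lemma 1 thus applies to both $D$ and $L$. It gives $\mathscr BD\in\mathscr H_+$ and
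$$\mathscr BD-\mathscr BL\le\Delta\|y\|\le\frac\Delta\varepsilon(\mathscr BL-L).\tag{7}$$
This rearranges to $\mathscr BD-\mathscr BL\le\rho(\mathscr BD-L)$, which yields the second inequality of (4).

The hypothesis on $D_1$ reads $D_1\ge(1-\theta)D_2+\theta L$. The expression in braces in (2) is affine and nondecreasing in $D$. At $D_1$ it is therefore at least $(1-\theta)\mathscr BD_2+\theta\mathscr BL$ for every $q$. Taking the infimum over $q$ gives the first inequality of (4). □

## C Proofs for Section 6

*Proof of Proposition 3.* (i) Fix a dual plan and apply $L\le\mathscr BL$ along it $T$ times:
$$L(s,y)\le\mathbb E_s\sum_{t<T}\delta^tJ^*(s_t,y_t;q_t)+\delta^T\mathbb E_sL(s_T,y_T).$$
By Lemma 1, $L\le\mathscr BL\le\overline h$, and $\overline h(y)$ is at most a constant times $\|y\|$. Summability gives $\delta^T\mathbb E_s\|y_T\|\to0$. Letting $T\to\infty$ and using (3), we obtain $L\le D^*$. By Proposition 1, $D^*$ is then a fixed point in $\mathscr H$.

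Any $D_1,D_2\in\mathscr H$ satisfy the hypothesis of Proposition 2 with $\theta=1$. By induction, $\mathscr B^nD_1$ and $\mathscr B^nD_2$ satisfy it with $\theta=\rho^n$. The first inequalities of (4) and (7) now give
$$\mathscr B^{n+1}D_2-\mathscr B^{n+1}D_1\le\rho^n(\mathscr B^{n+1}D_2-\mathscr BL)\le\rho^n\Delta\|y\|.$$
Apply this to $D_0$ and $D^*$ in both orders. The error bound follows, and with it uniqueness.

(ii) By homogeneity, (5) holds everywhere. Monotonicity gives $\underline D\le\mathscr B^n\underline D$ and $\mathscr B^n\overline D\le\overline D$. Both sequences converge to $D^*$ by (i). □

## References

Bloise, G. and P. Siconolfi (2022). A Negishi approach to recursive contracts. *Econometrica 90*(6), 2821–2855.

Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis 38*, 1–20.

Lincoln, B. and A. Rantzer (2006). Relaxing dynamic programming. *IEEE Transactions on Automatic Control 51*(8), 1249–1260.

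Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*(5), 1589–1631.

Marinacci, M. and L. Montrucchio (2010). Unique solutions for stochastic recursive utilities. *Journal of Economic Theory 145*, 1776–1804.

Messner, M., N. Pavoni, and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*(1), 133–172.

Piotrowski, T. and R. L. G. Cavalcante (2021). The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems. arXiv:2110.11055.

Rincón-Zapatero, J. and C. Rodríguez-Palmero (2003). Existence and uniqueness of solutions to the Bellman equation in the unbounded case. *Econometrica 71*, 1519–1555.

Sargent, T. J. and J. Stachurski (2024). *Dynamic Programming: Finite States*. arXiv:2401.10473.

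Shen, C., F. Kübler, and Z. Zhou (2025). Recursive contracts in non-convex environments. arXiv:2511.20303.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society 14*, 438–443.

[^1]: The numbering of PSM's results follows their manuscript of August 26, 2016.

[^2]: In PSM's notation these are $W^k[k,s,a]$, $W^v[s,a,M^v[s,v']]$ and $H[k,s,a,v']$. Their (19) is our $D^*$, and their (23) is our (1).

[^3]: We read PSM's Assumption 3 as requiring $\underline{\underline D}$ to be homogeneous. Their proof of Proposition 5 invokes this property, their examples have it, and their theorem is false without it. In Section 2, take $\underline{\underline D}\equiv-1$, $\underline D=0$, $\overline D=y^+$ and $0<\varepsilon<1-\delta$. Then $\mathscr B\underline{\underline D}\equiv-\delta$ and all their other hypotheses hold, yet $\mathscr G$ contains two fixed points.
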